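# A Distribution-Free "Law" of the Unconscious Contrastive Learner: The Uniform Sphere Is the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoders trained on two paired datasets with a common modality are often used to compare the two modalities that were never paired. Che and Eysenbach (2025) justified this when the critics equal the true density ratios and the representations are uniform on a sphere or isotropic Gaussian. We prove a guarantee for every representation distribution shared by the three modalities, in every dimension, and we replace exact ratios by conditions on the training gradient.

If unit-norm encoders reach InfoNCE value $I$ at inverse temperature $\beta$, then the dot product between the unpaired modalities, with one offset per candidate, has value at least a universal constant times $I^3/\beta^2$. The uniform distribution matches this bound, so it is the worst case up to a constant. We also determine, up to constants, the worst-case loss of direct comparison against Bayesian marginalization. When the bridge has a different distribution, a local centering step still guarantees $I^5/(13\beta^4)$ for interchangeable modalities.

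## 1 Introduction

Contrastive models are useful partly because they can be chained. After aligning audio with images and images with text, one can retrieve text from audio by a dot product (Girdhar et al., 2023). Che and Eysenbach (2025) call this the "Law" of the Unconscious Contrastive Learner and prove it for exact critics and uniform representations. They leave two questions open. *First*, under what weaker conditions does direct comparison work? Representations may be clustered, discrete or low-dimensional, and critics are rarely exact. *Second*, how can a user tell whether it is worth integrating out the intermediate modality instead?

We use two ideas. The *first* is that the coupling fitted by InfoNCE between two copies of a distribution moves points by a sub-Gaussian amount, whatever the distribution is. The *second* is to observe this movement through Gaussian noise, which converts a bound at the training temperature into a bound at much higher temperatures. Together they show that a direction of variation either survives the passage through the bridge, or is too diffuse to produce many false matches.

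The *first part* of our analysis proves a distribution-free "Law" (Theorem 1) and extends it to longer chains. The *second part* treats a bridge with an arbitrary distribution (Theorem 2). We close with solvable examples showing that Theorem 1 is sharp.

## 2 Related Work

The closest work is Che and Eysenbach (2025). Under uniformity they show that the dot product ranks candidates exactly as Bayes' rule does. That conclusion fails for general distributions (Section 6), so we bound how much information the dot product keeps. Their distributional assumptions follow Wang and Isola (2020). Betser et al. (2026) derive asymptotic Gaussianity under further hypotheses on training, while Cai et al. (2026) explain how the marginals of two modalities can stay apart. Oko et al. (2025) and Mehta and Harchaoui (2025) give zero-shot guarantees for predictors that average over the intermediate modality. We know of no earlier guarantee for direct comparison that allows an arbitrary shared distribution and weakly aligned pairs.

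Our tools come from entropic optimal transport (Nutz, 2021), whose link to InfoNCE is known (Shi et al., 2023), and from estimation in Gaussian noise (Guo et al., 2005). Lemma 2 adapts an argument of Banaszczyk (1993) for lattices. Feydy et al. (2019) exploit the same positive definiteness in transport. Candidate offsets (Conneau et al., 2018) and local centering (Hara et al., 2015) are established remedies for *hubs*, which are candidates similar to many queries. Our contribution concerning them is the guarantees.

## 3 Preliminaries

### 3.1 Problem Statement

There are three modalities $A,B,C$, with paired data for $A\leftrightarrow B$ and $B\leftrightarrow C$ only. Bounded encoders give representations $a=\phi_A(A)$, $b=\phi_B(B)$ and $c=\phi_C(C)$ in $\mathbb R^d$. We ask how well the score $a\cdot c$ matches $A$ with $C$. Logarithms are natural, $I(\cdot\,;\cdot)$ is mutual information, and $\|W\|^2=\mathbb E|W|^2$.

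### 3.2 Contrastive learning

For a bounded critic $f$, the limit of $\log N$ minus the InfoNCE loss with batch size $N$ is
$$\mathcal I(f)=\mathbb E\Big[f(A,B)-\log \mathbb E_{B'}e^{f(A,B')}\Big],$$
where $B'$ is an independent copy of $B$. It is at most $I(A;B)$, with equality for the log density ratio. We allow a bounded offset $h$ for each candidate and define the *values*
$$V_s(a,b)=\sup_h\ \mathcal I\big(s\,a\cdot b-h(b)\big),\qquad V(a,c)=\sup_{s>0}V_s(a,c).$$
Training uses $s=\beta$.

The value is a retrieval rate. If $r<V(a,c)$, a tuple of $n$ independent queries can be matched to its partner tuple among $e^{nr}$ independent distractors, with probability tending to one. Indeed, for some $r'>r$ the normalized scores of the true tuple sum to more than $nr'$, by the law of large numbers. By Markov's inequality, a distractor does so with probability at most $e^{-nr'}$.

We use the following standard facts (Nutz, 2021, Section 4). For compactly supported laws $\alpha,\nu$, let
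$$F_{\alpha,\nu}(s)=\max_{x\sim\alpha,\ y\sim\nu}\big\{s\,\mathbb E\,x\cdot y-I(x;y)\big\},\tag{1}$$
where the maximum is over couplings. The maximizer, called the *Gibbs coupling*, is the unique coupling with density $e^{s\,x\cdot y-u(x)-h(y)}$ relative to $\alpha\otimes\nu$. The functions $u,h$ are bounded, and one may take $u=h$ if $\alpha=\nu$. For $a\sim\alpha$ and $b\sim\nu$, duality says that this $h$ is the optimal offset and that
$$V_s(a,b)=s\,\mathbb E\,a\cdot b-F_{\alpha,\nu}(s).\tag{2}$$
Thus $V_s$ is symmetric, so it also describes the symmetrized loss. For each $s$, the offsets can be computed from unpaired data by Sinkhorn's algorithm.

Now hold the offsets fixed as functions of the inputs and differentiate in $\phi_B$. The softmax weights are the Gibbs density, so the gradient of the $A\leftrightarrow B$ objective is $\beta G_A$, where
$$G_A=\mathbb E[a\mid B]-\mathbb E_{\rm Gibbs}[a\mid b].$$
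Define $G_C$ in the same way.

### 3.3 Key assumptions

**Assumption 1.** $A$ and $C$ are conditionally independent given $B$.

This is unchanged from Che and Eysenbach.

**Assumption 2.** The bridge encoder is stationary for the sum of the two objectives: $G_A+G_C=0$.

We call $\varepsilon=\|G_A\|^2$ the *gradient conflict*. We say that the model has *exact ratios* if the density ratio of $(A,B)$ has the form $e^{\beta a\cdot b-u(a)-h(b)}$, and likewise for $(C,B)$. Che and Eysenbach assume this with constant offsets. Exact ratios imply Assumption 2 with $\varepsilon=0$. Assumption 2 itself concerns only conditional means, so the critics may be far from the true ratios.

**Assumption 3.** The representations $a,b,c$ have the same law $\mu$, which is not a point mass.

The shape of $\mu$ is unrestricted. Translating an encoder changes neither values nor gradients, so it is enough that the laws agree after translation. A constant modality gap is therefore allowed, and we assume it has been subtracted.

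Some relation between the marginals is necessary. Let $B$ be uniform on $\{\pm1\}^{2n}$, and let $A$ and $C$ be copies of its two halves with each bit flipped with probability $1/4$. The normalized vectors $(A,0)$, $B$, $(0,C)$ have exact ratios and training values proportional to $\beta$. Yet $A$ and $C$ are independent.

## 4 Direct Comparison without Uniformity

### 4.1 Marginalization as a Markov chain

Write $F=F_{\mu,\mu}$. Let $x_0,x_1,\dots$ be the stationary Markov chain whose consecutive states have the Gibbs coupling of $\mu$ with itself at $\beta$. Let $T$ be its transition operator on $L^2(\mu;\mathbb R^d)$. With $X$ the identity map, put
$$m=TX,\qquad \theta_k=\mathbb E\,x_0\cdot x_k=\langle X,T^kX\rangle,$$
$$I=I(x_0;x_1),\qquad \delta=\theta_0-\theta_1>0,\qquad g=\theta_1-\theta_2 .$$

The kernel $e^{\beta x\cdot y}$ is positive definite, so $T$ has spectrum in $[0,1]$. Hence $\theta_k=\int_0^1z^k\,d\omega$ for a positive measure $\omega$. This gives $0\le g\le\delta$ and
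$$\delta\,(g/\delta)^k\ \le\ \theta_k-\theta_{k+1}\ \le\ g\qquad(k\ge1).\tag{3}$$
The lower bound is Jensen's inequality for the probability measure $(1-z)\,d\omega/\delta$.

**Lemma 1.** Under Assumptions 1–3,
$$I=\tfrac12\big(V_\beta(a,b)+V_\beta(c,b)\big),\qquad \delta=\tfrac14\big(\|a-b\|^2+\|c-b\|^2\big),$$
$$V_s(a,c)=s(\theta_2-\varepsilon)-F(s).$$

So $I$ and $\delta$ are training statistics. The data need not follow the chain for these identities to hold.

*Proof.* We have $\mathbb E[a\mid B]=m(b)+G_A$ and $\mathbb E[c\mid B]=m(b)-G_A$. Thus $\mathbb E(a+c)\cdot b=2\theta_1$. Together with (2) and $F(\beta)=\beta\theta_1-I$, this gives the first two identities. Assumption 1 gives $\mathbb E\,a\cdot c=\|m\|^2-\|G_A\|^2=\theta_2-\varepsilon$. Apply (2) again. ∎

Call a random vector $S$ *$\sigma^2$-sub-Gaussian* if $\mathbb Ee^{v\cdot S}\le e^{\sigma^2|v|^2/2}$ for all $v$. Conditional expectations of $S$ inherit this property. For any $W$ jointly distributed with $S$,
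$$\mathbb E\,W\cdot S\le\|W\|\sqrt{2\sigma^2I(W;S)}.\tag{4}$$
As in Russo and Zou (2016), this follows by optimizing over $t$ in the Donsker–Varadhan bound $t\,\mathbb EW\cdot S\le I(W;S)+t^2\sigma^2\|W\|^2/2$.

**Lemma 2.** For every $\mu$, the vector $x_0-x_k$ is $(k^2/\beta)$-sub-Gaussian.

*Proof.* The law of $(x_0,x_1)$ is $e^{-\beta|x-y|^2/2}\rho(dx)\rho(dy)$ for a finite positive measure $\rho$. Completing the square,
$$\mathbb Ee^{v\cdot(x_0-x_1)}=e^{|v|^2/2\beta}\iint e^{-\beta|x-y-v/\beta|^2/2}\rho(dx)\rho(dy).$$
The integral is the inner product of $\rho$ and a translate of $\rho$ under the Gaussian kernel. Both have norm one, so the integral is at most one. Hölder's inequality handles $k$ steps. ∎

### 4.2 Building intuition from the sphere

Suppose paired representations have cosine $\theta$. The triangle inequality gives $a\cdot c\ge2\theta^2-1$, which is negative when $\theta<1/\sqrt2$. The chain does better, since $\theta_2\ge\theta_1^2$ for unit vectors. The difficulty is to show that few distractors score this high.

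On a uniform sphere with small $\theta$, we have $\beta\approx d\theta$ and $I\approx d\theta^2/2$. A distractor reaches $\theta^2$ with probability about $e^{-d\theta^4/2}$, so $V(a,c)\approx4I^3/\beta^2$. A general distribution can have much heavier tails. We must show that whatever causes those tails also raises the score of the true match.

### 4.3 The distribution-free "Law"

**Theorem 1.** Let Assumptions 1–3 hold and put $\kappa=\min\{1,\,I/(\beta\delta)\}$. If $\beta\varepsilon\le\kappa I/8$, then
$$\boxed{\,V(a,c)\ \ge\ 10^{-6}\,\kappa^2\,I.\,}$$
In particular:

1. If $|b|\le1$, then $V(a,c)\ge10^{-6}\,I^3/\beta^2$.
2. With exact ratios, $V(a,c)\ge\max\{10^{-6}\kappa^2,\ 1-\beta\delta/I\}\cdot I(A;C)$.

Bayesian marginalization has value $I(A;C)$, so the second statement gives a test that needs no $(A,C)$ pairs. When $I/(\beta\delta)$ is large, direct comparison is nearly optimal. When it is small, marginalization can gain a factor of order $\kappa^{-2}$ and no more. Section 6 shows that both statements are sharp up to constants.

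The proof needs a lemma about Gaussian channels, which we prove in Appendix A. For a bounded random vector $U$, let $Y=\sqrt s\,U+Z$ with $Z$ an independent standard Gaussian. Let $D_U(s)$ be the KL divergence of the law of $Y$ from that of $Z$. Let $U^*$ be a fresh draw from the posterior of $U$ given $Y$.

**Lemma 3.**

(a) $I(U;U^*)+D_U(s)\le s\,\mathbb E\,U\cdot U^*$.

(b) Suppose $U$ is $4$-sub-Gaussian and $D_U(1)\le g$. Then every coupling of two copies $U,U'$ satisfies
$$\mathbb E\,U\cdot U'\le I(U;U')/s+704\,gs\qquad(0<s\le1/32).$$

The next lemma is the main step. It bounds the scores of distractors using only the chain.

**Lemma 4.** Let $\beta=1$. For every $\mu$, every integer $j\ge1$ and every $0<\lambda\le1/(96j^2)$,
$$F(\lambda)\le\lambda\,\theta_{4j}+2160\,j^4g\,\lambda^2 .$$

*Proof.* **Step 1: the residual is hard to detect.** Let
$$R=x_0-m(x_1)=\mathbb E[x_0-x_2\mid x_0,x_1].$$
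By Lemma 2 it is $4$-sub-Gaussian. We claim that $D_R(1)\le g$.

Apply Lemma 3(a) with $s=1$, conditionally on $x_1$. This produces a vector $R^*$ such that $x_0^*=R^*+m(x_1)$ has the same conditional law as $x_0$. By convexity of KL divergence,
$$D_R(1)\le\mathbb E\,R\cdot R^*-I(x_0;x_0^*\mid x_1)=\mathbb E\,x_0\cdot x_0^*-\theta_2-I(x_0;x_0^*\mid x_1).$$
The pair $(x_0,x_0^*)$ competes in (1), and $F(1)=\theta_1-I$. Hence
$$\mathbb E\,x_0\cdot x_0^*\le\theta_1-I+I(x_0;x_0^*)\le\theta_1+I(x_0;x_0^*\mid x_1),$$
by the chain rule. The claim follows.

**Step 2: split the representation.** Let $(x,x')$ be any coupling of $\mu$ with itself, with $I(x;x')\le J<\infty$. Symmetrizing preserves $\mathbb E\,x\cdot x'$ and does not increase the information. We may therefore assume that the transition operator $\Pi$ of the coupling is self-adjoint. Put
$$y=T^{2j}X,\qquad \xi=X-y,\qquad v=\langle y,(1-\Pi)y\rangle\ge0.$$
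Then
$$\mathbb E\,x\cdot x'=\theta_{4j}-v+2\langle\Pi y,\xi\rangle+\langle\xi,\Pi\xi\rangle.\tag{5}$$
Fix $0<s\le1/32$.

**Step 3: the last term.** Run conditionally independent $T$-chains from $x_0=x$ and $x_0'=x'$. For $0\le i<j$, let $R_i=x_{2i}-m(x_{2i+1})$, and define $R_i'$ likewise. Each has the law of $R$, and $I(R_i;R'_l)\le J$ by data processing. The means $\mathbb E[R_i\mid x]=T^{2i}(1-T^2)X(x)$ sum to $\xi(x)$. Step 1 and Lemma 3(b) give
$$\langle\xi,\Pi\xi\rangle=\sum_{i,l<j}\mathbb E\,R_i\cdot R_l'\le j^2\,(J/s+704\,gs).\tag{6}$$

**Step 4: the cross term.** Take a new stationary chain. Pass $x_0$ and $x_{2j}$ independently through $\Pi$, obtaining $z$ and $z'$. Let
$$S=x_0-x_{2j},\qquad W=y(z)-y(z').$$
By reversibility,
$$\mathbb E\,W\cdot S=2\langle\Pi y,(1-T^{2j})X\rangle=2\langle\Pi y,\xi\rangle.$$
Because the two uses of $\Pi$ are independent, $I(W;S)\le I(z;x_0)+I(z';x_{2j})\le2J$. By Lemma 2, $S$ is $4j^2$-sub-Gaussian. The triangle inequality along $z,x_0,x_{2j},z'$ and (3) give
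$$\|W\|\le2\sqrt{2v}+\sqrt{2(\theta_{4j}-\theta_{6j})}\le2\sqrt{2v}+2j\sqrt g .$$
Now (4) and the AM–GM inequality yield
$$2\langle\Pi y,\xi\rangle\le8j\sqrt{2vJ}+8j^2\sqrt{gJ}\le v+j^2\,(32J+J/s+16\,gs).\tag{7}$$

**Step 5: combine.** Substitute (6) and (7) into (5). The terms in $v$ cancel, and $32\le1/s$, so
$$\mathbb E\,x\cdot x'\le\theta_{4j}+j^2\,(3J/s+720\,gs).$$
Take $s=3j^2\lambda$, multiply by $\lambda$, subtract $J$, and maximize over couplings. ∎

*Proof of Theorem 1.* Multiplying the representations by $\sqrt\beta$ reduces the main inequality to $\beta=1$. Lemma 1 then gives
$$V(a,c)\ge V_1(a,c)=I-g-\varepsilon.\tag{8}$$
If $g\le I/2$, this is at least $3I/8$.

Otherwise $\varepsilon\le I^2/(8\delta)\le g^2/(2\delta)$, while (3) gives $\theta_2-\theta_4\ge g^2/\delta$. Apply Lemmas 1 and 4 with $j=1$ and $\lambda=g/(8640\,\delta)\le1/96$:
$$V(a,c)\ge\frac{\lambda g^2}{2\delta}-2160\,g\lambda^2=\frac{g^3}{34560\,\delta^2}\ge\frac{\kappa^2I}{276480}.$$

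Return to the original scale. If $|b|\le1$, then $\delta\le1$. Also $I\le\beta\theta_1\le\beta$, because the product coupling shows $F\ge0$. Hence $\kappa\ge I/\beta$, which proves statement 1.

With exact ratios, $\varepsilon=0$ and $I=I(A;B)\ge I(A;C)$. Moreover (8) gives $V(a,c)\ge I-\beta\delta$. This proves statement 2. ∎

### 4.4 Extension to longer chains and approximate assumptions

**Corollary 1.** Let $k+1\ge3$ modalities form a Markov chain. Suppose consecutive pairs have exact ratios at $\beta$, and all representations have law $\mu$. Then direct comparison of the two ends has value at least $\gamma_k\,\kappa^{2k-2}I$, where $\gamma_k>0$ depends only on $k$.

*Proof.* Take $\beta=1$. The representations have the law of $x_0,\dots,x_k$, so the value is $\sup_s\{s\theta_k-F(s)\}$. If $g\le I/(2k)$, then $s=1$ gives at least $I-(k-1)g\ge I/2$.

Otherwise put $r=g/\delta\in[\kappa/(2k),1]$. By (3), $\theta_k-\theta_{4k}\ge gr^{k-1}$. Lemma 4 with $j=k$ and $\lambda=r^{k-1}/(4320k^4)$ gives value at least $gr^{2k-2}/(8640k^4)$. ∎

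Assumptions 2 and 3 may also hold approximately. Let the representations lie in the unit ball, and define the chain and $I,\delta,\kappa$ from the law $\mu$ of $b$. Suppose the laws of $a$ and $c$ are within 2-Wasserstein distance $w$ of $\mu$. Transporting both sides of a coupling to $\mu$ adds no information and changes the mean dot product by at most $2w$. Therefore $V_s(a,c)\ge s(\theta_2-\varepsilon')-F(s)$, where
$$\varepsilon'=2w+\|r_A+r_C\|+\|r_A\|\|r_C\|,\qquad r_A=\mathbb E[a\mid B]-m(b),$$
and $r_C$ is defined likewise. The main inequality of Theorem 1 holds, with the same proof, whenever $\beta\varepsilon'\le\kappa I/8$.

## 5 An algorithm for when the bridge has a different distribution

A modality gap need not be a translation. We can allow an arbitrary bridge if we center each representation locally. For $t>0$, define
$$M(y)=\frac{\mathbb E\big[a\,e^{\sqrt t\,y\cdot a-t|a|^2/2}\big]}{\mathbb E\big[e^{\sqrt t\,y\cdot a-t|a|^2/2}\big]},\qquad \psi(x)=x-\mathbb E_Z\,M(\sqrt t\,x+Z).$$
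This is a softmax average over unpaired representations. It is applied once per item, after which retrieval is a plain dot product with no offsets.

**Theorem 2.** Let Assumption 1 hold, and let $a,b,c$ lie in the unit ball. Suppose $a$ and $c$ have the same conditional law given $B$. Let $I=V_\beta(a,b)>0$ and $t=2I/5$. Then
$$\sup_{s>0}\ \mathcal I\big(s\,\psi(a)\cdot\psi(c)\big)\ \ge\ \frac{I^5}{13\,\beta^4}.$$

Nothing is assumed about the law of $b$ or about how the encoders were trained. With exact ratios, the hypothesis on conditional laws just says that $a$ and $c$ have the same marginal, by uniqueness of the Gibbs coupling.

*Proof.* Let $Y=\sqrt t\,a+Z$, so that $M(Y)=\mathbb E[a\mid Y]$. Then $\psi(a)=\mathbb E[a-M(Y)\mid a]$, and so $\|\psi(a)\|\le1$. Since $\sqrt t\,(a-M(Y))=\mathbb E[Z\mid Y]-Z$, we have
$$\psi(a)=t^{-1/2}\,\mathbb E\big[\mathbb E[Z\mid Y]\ \big|\ a\big].$$
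Thus $\psi(a)$ is $(1/t)$-sub-Gaussian, and so is $\psi(c)$.

Draw $a^*$ from the posterior of $a$ given $Y$. The pair $(a^*,b)$ has the same marginals as $(a,b)$, and $I(a^*;b)\le I(a;Y)\le t/2$. By (1) and (2),
$$I\le\beta\,\mathbb E(a-a^*)\cdot b+t/2=\beta\,\mathbb E\,\psi(a)\cdot b+I/5.$$
Conditional independence and Cauchy–Schwarz now give
$$p:=\mathbb E\,\psi(a)\cdot\psi(c)=\big\|\mathbb E[\psi(a)\mid B]\big\|^2\ge\Big(\frac{4I}{5\beta}\Big)^2 .$$
By sub-Gaussianity, the objective at $s$ is at least $sp-s^2/(2t)$. Taking $s=tp$ gives $tp^2/2\ge\frac{256}{3125}\,I^5/\beta^4$. ∎

## 6 Solvable Examples

Each example below takes $(A,B,C)=(x_0,x_1,x_2)$ with identity encoders and unit vectors. In each, $\int e^{\beta x\cdot y}\mu(dy)$ is constant on the support of $\mu$. The examples therefore satisfy our assumptions with $\varepsilon=0$, as well as the first two assumptions of Che and Eysenbach.

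### 6.1 The uniform sphere is the worst case

Let $\mu$ be uniform on $\mathbb S^{d-1}$. Then $F(s)=\log\int e^{s\,x\cdot y}\mu(dy)$, and $F'=H_d$, where $H_d$ is the ratio of the modified Bessel functions of orders $d/2$ and $d/2-1$. The recurrence $1/H_d(s)=d/s+H_{d+2}(s)$ gives
$$\frac{s}{d+s^2/d}\le F'(s)\le\frac sd .$$
By symmetry, $TX=\theta X$ with $\theta=F'(\beta)$. As $\beta/d\to0$, it follows that $\theta\sim\beta/d$, $I\sim d\theta^2/2$ and $\kappa\sim\theta/2$. The value across $k$ steps is attained at some $s\le\beta$, and equals
$$\sup_s\{s\theta^k-F(s)\}\sim d\theta^{2k}/2\sim(2\kappa)^{2k-2}I.$$
For $k=2$ this is $4I^3/\beta^2$. The exponents in Theorem 1 and Corollary 1 are therefore optimal.

### 6.2 Marginalization can gain a factor of order $\kappa^{-2}$

Fix $0<t\le1/2$. Put $\rho=\tanh t$ and $\beta=tn$, and let $n$ be large. By the Gilbert–Varshamov bound, there is a linear code $\mathcal C\subset\{0,1\}^n$ with minimum distance at least $n/4$ and $\log|\mathcal C|=\frac n8\log\cosh t+O(1)$. Let $\mu$ be the law of
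$$n^{-1/2}\sum_i\sigma_i\,e_{i,w_i}\in\mathbb R^{2n},$$
where $w\in\mathcal C$ and $\sigma\in\{\pm1\}^n$ are independent and uniform, and the $e_{i,l}$ are orthonormal.

By linearity of the code, the normalizer is constant at every $s$. The mean weight of a codeword is at most $n/2$, so Jensen's inequality gives
$$F(s)=\log\mathbb E_w\cosh(s/n)^{\,n-|w|}\ge\tfrac n2\log\cosh(s/n).$$

One step changes the codeword with probability at most $|\mathcal C|(\cosh t)^{-n/4}\to0$. By Fano's inequality, $I(A;C)\ge(1-o(1))\log|\mathcal C|\ge nt^2/20$.

Given the codewords, consecutive signs have correlation $\rho$ where the codewords agree, and are independent elsewhere. Hence $\theta_1\le\rho$ and $\theta_2\le\rho^2$. It follows that $nt^2/20\le I\le nt^2$ and $t/20\le\kappa\le2t$. Finally, $\sup_u\{ux-\log\cosh u\}\le x^2$ for $|x|\le1$, so
$$V(a,c)\le2n\rho^4\le40\,t^2\,I(A;C)=O(\kappa^2)\,I(A;C).$$

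### 6.3 The offsets cannot be dropped

Let $\beta=n/5$ and $\rho=\tanh(0.1)$. Let $\mu$ be an equal mixture of two types:

- $(e_0+\sigma/\sqrt n)/\sqrt2$, with $\sigma$ uniform on $\{\pm1\}^n$;
- $\sqrt w\,e_0+\sqrt{1-w}\,f_l$, with $l$ uniform on $\lceil e^\beta\rceil$ values.

Here $e_0$, the $f_l$ and the coordinate axes of $\sigma$ are orthonormal.

The mean of $e^{\beta x\cdot y}$ within the first type is $e^{\beta w_*}$, where $w_*=\frac12+5\log\cosh(0.1)\approx0.525$. Within the second type it lies between $e^{\beta w}$ and $2e^{\beta w}$. By continuity, some $w=w_*+O(1/n)$ makes the two means equal, and then the normalizer is constant.

Dot products across types equal $\sqrt{w/2}\approx0.512<w_*$, so the chain changes type with exponentially small probability. Consequently
$$I=\tfrac n2\big(0.1\rho-\log\cosh 0.1\big)+o(n)=\Theta(n),\qquad \theta_2=\tfrac14(1+\rho^2)+\tfrac w2+o(1).$$
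Theorem 1 gives $V(a,c)=\Omega(n)$. Without offsets, keep only the second type in the normalizer. For large $n$ and all $s>0$, this gives
$$\mathcal I(s\,a\cdot c)\le\log2+\tfrac s2\Big(\tfrac{1+\rho^2}2-\sqrt{w/2}+o(1)\Big)\le\log2,$$
because $(1+\rho^2)/2<0.505$. Points of the second type are hubs that outscore the true matches of the first type.

## 7 Conclusion

Direct comparison of unpaired modalities does not need uniform or Gaussian representations. If the modalities share a distribution, and the bridge is stationary with small gradient conflict, then a dot product with offsets keeps a fraction of order at least $\kappa^2$ of the trained value. The uniform sphere keeps no more than this, up to a constant. With exact ratios, the same statistic determines the largest possible benefit of marginalization.

**Limitations.** Our results concern population objectives with large batches and a common temperature. The constant $10^{-6}$ is far from the value $4$ on the sphere, so the main inequality fixes the scaling but is not a useful numerical estimate. For normalized encoders, Assumption 2 includes the radial part of the gradient, which constrained training need not cancel. Any remainder enters $\varepsilon'$. We do not cover modalities that see very different parts of the bridge, and we do not claim that the exponent in Theorem 2 is optimal.

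## Appendix A. Proof of the Gaussian Channel Lemma

Write
$$\ell_u(y)=e^{\sqrt s\,u\cdot y-s|u|^2/2},\qquad L(y)=\mathbb E\,\ell_U(y).$$
Then $L$ is the density of $Y$ relative to the standard Gaussian, and $D_U(s)=\mathbb E\log L(Y)$. Put
$$q(s)=\mathbb E\,U\cdot U^*=\|\mathbb E[U\mid Y]\|^2.$$
We use the first and second derivative formulas for the Gaussian channel (Guo et al., 2005; Payaró and Palomar, 2009). In our notation they read
$$D_U(s)=\tfrac12\int_0^sq(r)\,dr,\qquad q'(s)=\mathbb E\operatorname{tr}\big(\operatorname{Cov}(U\mid Y)^2\big).\tag{9}$$

**Part (a).** Relative to the law of two independent copies of $U$ and an independent standard Gaussian, the triple $(U,U^*,Y)$ has density $\ell_u(y)\ell_{u^*}(y)/L(y)$. Compare it with the probability law of density $\ell_{u+u^*}(y)$, under which the first two coordinates are still independent copies of $U$. The likelihood ratio is $e^{s\,u\cdot u^*}/L(y)$, so the KL divergence is $sq(s)-D_U(s)$. Discarding the third coordinate shows that this is at least $I(U;U^*)$.

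**Part (b).** We first show that every coupling of two copies satisfies
$$s\,\mathbb E\,U\cdot U'\le I(U;U')+D_U(4s).\tag{10}$$
Take $Z$ independent of $(U,U')$. Let $Y=\sqrt s\,U+Z$ and $Q=Y+\sqrt s\,U'$. Then
$$L(Q)=L(Y)\int e^{s\,u\cdot U'}\,\mathbb P(U\in du\mid Y).$$
Apply the Donsker–Varadhan inequality to the integral, using the law of $U$ given $(Y,U')$. This gives
$$\mathbb E\log L(Q)\ge D_U(s)+s\,\mathbb E\,U\cdot U'-I(U;U'\mid Y)\ge s\,\mathbb E\,U\cdot U'-I(U;U').$$
The last step holds because $U'\to U\to Y$ is a Markov chain.

For an upper bound, note that $\log L$ is convex, and that $Q$ is the midpoint of $2\sqrt s\,U+Z$ and $2\sqrt s\,U'+Z$. Hence
$$\mathbb E\log L(Q)\le\mathbb E\log L(2\sqrt s\,U+Z)\le D_U(4s)+\log\mathbb EL(Z)=D_U(4s),$$
again by Donsker–Varadhan. This proves (10).

It remains to show that $D_U$ decays quadratically. Related monotonicity properties of the Gaussian channel appear in Klartag and Putterman (2023).

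The map $y\mapsto\mathbb E[U\mid Y=y]$ has Jacobian $\sqrt s\operatorname{Cov}(U\mid Y=y)$. The Gaussian Poincaré inequality, applied conditionally on $U$, and (9) give
$$q(s)-\|\mathbb E[U^*\mid U]\|^2\le s\,q'(s).$$
The vector $U^*$ is $4$-sub-Gaussian. Inequality (4) with $S=U^*$ and $W=\mathbb E[U^*\mid U]$, followed by part (a), gives
$$\|\mathbb E[U^*\mid U]\|^2\le8\,I(U;U^*)\le8s\,q(s).$$
Thus $sq'\ge(1-8s)q$, so $q(s)e^{8s}/s$ is nondecreasing. For $s\le1/8$, we obtain
$$2g\ge2D_U(1)\ge\int_{1/8}^1q(r)\,dr\ge\frac{q(s)}s\int_{1/8}^1re^{-8r}\,dr=\frac{q(s)}s\cdot\frac{2e^{-1}-9e^{-8}}{64}\ge\frac{q(s)}{88\,s}.$$
Therefore $q(s)\le176\,gs$, and (9) gives $D_U(s)\le44\,gs^2$ on this range. For $s\le1/32$ this yields $D_U(4s)\le704\,gs^2$. Substituting into (10) completes the proof. ∎
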